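\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\acc}{acc}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Opt}{\mathsf{Acc}^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Learning Curve for Overparameterized\\ Classification with Many Classes}
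\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best test accuracy that any learner can reach in the Gaussian bi-level model of overparameterized multiclass classification when the number of classes grows. With $n$ training points, $k$ classes, $d$ features, $s$ favored features and favoring ratio $\lambda$, the optimal accuracy converges to a function of just two numbers, $n/(ks)$ and $2d\ln k/(\lambda^2n)$. This function is given by one scalar equation. The accuracy tends to one exactly when $n\gg ks+d\ln k/\lambda^2$. Minimum-norm interpolation pays a factor $k$ in place of $\ln k$, so there is an open region of scalings in which it misclassifies almost every test point although almost perfect prediction is possible. The core of the proof is the exact Bayes-optimal learning curve of the multiclass perceptron with a diverging number of classes, which may far exceed the dimension.
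\end{abstract}

\section{Introduction}

Large models are trained on tasks with very many classes, and they often have more features than training points. Linear models with Gaussian features explain how such a model can fit its training data and still predict well, both in regression \cite{BLLT} and in classification \cite{Muth,WMT}.

Subramanian, Arya and Sahai \cite{SAS} let the number of classes grow with the sample size. They identified two effects. Each class has only $n/k$ positive examples, and the best class of a test point beats the runner-up by a margin of only about $1/\sqrt{\ln k}$. Their analysis of minimum-norm interpolation (MNI), completed by Wu and Sahai \cite{WS}, shows that the first effect is costly. The contamination from favored features and the contamination from unfavored features both gain a factor $\sqrt k$ on the signal.

These results describe one algorithm. The question behind them is how much harder the \emph{problem} becomes when there are many classes. To answer it one needs the optimal accuracy over all learners. Exact optimal learning curves are known for a fixed number of classes \cite{OH,BKMMZ,Corn}, through equations for a $k\times k$ overlap matrix. Those theorems do not apply when $k$ grows with the dimension. The small margin adds a further difficulty, because the estimation errors of the individual classes must be known to precision $o(1/\ln k)$. This paper computes the optimal accuracy in that regime.

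\section{Our contributions}

Theorem~\ref{thm:main} gives the limit of the optimal accuracy in the bi-level model. It covers success, failure and the whole transition between them, including constants. It separates the two costs of having many classes. Inside the favored subspace, every learner needs a number of positive examples per class of order $s$. The unfavored features, in contrast, act on an optimal learner as Gaussian noise in the class scores, and their cost grows only as $\ln k$. Corollary~\ref{cor:regions} gives the resulting regions in the exponents of \cite{SAS}, including their boundaries.

Theorem~\ref{thm:iso}, on which the analysis rests, gives the Bayes-optimal learning curve of the multiclass teacher--student perceptron in dimension $s$ whenever $k\to\infty$ and $\ln^3k=o(s)$. The curve is the same whether $k$ is much smaller than $s$, comparable to $s$, or superpolynomial in $s$. It depends on the sample size only through $n/(ks)$, with no logarithmic factor, and it is continuous.

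Three steps carry the proof. The first is a leave-one-out analysis in which the leading class scores converge to a Poisson process. The second is a monotonicity property of Fisher information along the heat flow. It forces almost all classes to be learned equally well and makes the limiting equation uniquely solvable, so we never need concentration of a free energy. The third is a transfer principle, which shows that experiments whose labels almost always agree have the same optimal learning curve, under two mild conditions.

\section{Related Work}

\subsection{Overparameterized multiclass classification}

The bi-level ensemble was used for binary classification in \cite{Muth} and for finitely many classes in \cite{WMT}. The latter paper also gives conditions under which multiclass support vector machines coincide with MNI. The growing-class model is due to \cite{SAS}. The closest result to ours is that of Wu and Sahai \cite{WS}, refined in \cite{WS2}. In the notation of Definition~\ref{def:bilevel}, with $t>0$, the error of MNI tends to $0$ if
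\begin{equation}\label{eq:mni}
t<\min\{1-r,\ p+1-2\max(1,q+r)\},
\end{equation}
and it tends to $1$ if the inequality is strictly reversed. They also observe that non-interpolating rules can beat MNI in the regime $q+r<1$ where regression works. Our results bound every learner, and they show that MNI is suboptimal for $q+r>1$ as well. Classification through principal components has been analyzed in latent factor mixture models \cite{BW}. The condition $\lambda^2n\gg d$ is the familiar one for a spike to be visible in the sample spectrum \cite{BBP}.

\subsection{Optimal learning curves}

Opper and Haussler \cite{OH} derived the Bayes learning curve of the binary perceptron, and Barbier et al.\ \cite{BKMMZ} proved it. Cornacchia et al.\ \cite{Corn} treat a fixed number of classes, and theirs is the closest result to Theorem~\ref{thm:iso}. Distribution-free theory shows that $O(ks)$ samples suffice for any constant error \cite{DSS}, but it does not give the curve for Gaussian data. Sharp asymptotics with many outputs have also been studied for storage in associative memories \cite{GGM}, where the task is recall of the training set.

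We borrow several ideas. Log-concavity is a standard source of concentration in the cavity method \cite{Tal,BPS}, and a weak Gaussian side channel is a standard perturbation \cite{BKMMZ}. The extremes of strongly correlated Gaussian pairs were found by H\"usler and Reiss \cite{HR}, and our function $\Psi$ is their concurrence probability in the sense of \cite{DRS}. The stability of the exponential Poisson process under independent displacements is classical; see \cite{RA}. Reading learning curves from cumulative entropies goes back to \cite{HKS}, and the sequential coupling in Appendix~\ref{app:bilevel} is Marton's \cite{Mar}.

\section{Problem setup}

There are $n$ training points and one test point, which has index $n+1$. They are
\[
x_i=O\begin{pmatrix}\sqrt\lambda\,z_i\\ g_i\end{pmatrix}\in\R^d,\qquad z_i\sim\cN(0,I_s),\quad g_i\sim\cN(0,I_{d-s}),
\]
where all $z_i$ and $g_i$ are independent and $O$ is a fixed orthogonal matrix. Thus $s$ directions are favored, and $\lambda$ is the ratio of the two squared feature weights.

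\begin{assumption}[1-sparse noiseless model \cite{SAS}]\label{ass}
The labels are $\ell_i=\argmax_{m\le k}z_i[m]$.
\end{assumption}

A learner that knew $O$ would know the labeling rule, so $O$ must be hidden.

\begin{definition}[Optimal accuracy]
A learner is any possibly randomized map from $(x_i,\ell_i)_{i\le n}$ and $x_{n+1}$ to a label $\hat\ell$. It may depend on $k,s,d,\lambda$. The optimal accuracy is
\[
\Opt=\sup_{\text{learners}}\ \inf_O\ \P(\hat\ell=\ell_{n+1}).
\]
\end{definition}

The accuracies of MNI, ridge regression and support vector machines do not depend on $O$. For these methods $\Opt$ is therefore an upper bound in the axis-aligned setting $O=I$ of \cite{SAS}.

\begin{definition}[Bi-level ensemble \cite{SAS}]\label{def:bilevel}
Fix $p>1$, $0<t<r<1$, $0<q<p-r$ and a positive integer $c_k$. Set $d=\lfloor n^p\rfloor$, $s=\lfloor n^r\rfloor$, $k=c_k\lfloor n^t\rfloor$ and
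\[
\lambda=\frac{n^{-q}(d-s)}{(1-n^{-q})s}\sim n^{p-q-r}.
\]
\end{definition}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $b>0$ by $k\phi(b)=b$, so that $b^2\sim2\ln k$. We also study the following model, which has no unfavored features.

\begin{definition}[Isotropic teacher with noise level $\eta\ge0$]\label{def:iso}
The unknown matrix $W\in\R^{k\times s}$ has independent $\cN(0,1/s)$ entries and rows $w_m$. The learner sees independent $z_i\sim\cN(0,I_s)$ with labels
\[
\ell_i=\argmax_{m\le k}\big(b\ip{w_m}{z_i}+\sqrt\eta\,\zeta_{im}\big),
\]
where the $\zeta_{im}$ are independent standard normals. The case $\eta=0$ is the multiclass perceptron.
\end{definition}

The answer is expressed through a competition among infinitely many classes.

\begin{definition}[Limiting competition]\label{def:limit}
Let $u=(u_1>u_2>\cdots)$ be a Poisson process on $\R$ with intensity $e^{-u}du$. Let $\xi_1,\xi_2,\dots$ be independent standard normals, and let $y=\argmax_j(u_j+\sqrt\tau\,\xi_j)$. Define
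\begin{align}
\Psi(\tau)&=\P(y=1)=\int\frac{\phi(x)\,dx}{\Phi(x)+e^{\tau/2-\sqrt\tau x}\,\Phi(\sqrt\tau-x)},\label{eq:psi}\\
F(\tau)&=\E\sum_{j\ge1}\big(\E[\xi_j\mid u,y]\big)^2.
\end{align}
For $0<\alpha<\infty$ and $0\le\eta<\infty$, put
\begin{equation}\label{eq:curve}
\cA(\alpha,\eta)=\Psi(v+\eta),\qquad\text{where $v>0$ solves}\qquad \alpha\,\frac{v}{v+\eta}\,F(v+\eta)=1 .
\end{equation}
Extend this by $\cA(\infty,\eta)=\Psi(\eta)$ for $\eta<\infty$, and by $\cA(0,\eta)=\cA(\alpha,\infty)=0$.
\end{definition}

Lemma~\ref{lem:limit} proves the integral formula and shows that $v$ exists and is unique. Here $\Psi$ is the chance that the predicted leader wins, and $F$ measures how much the identity of the winner reveals about the prediction errors.

\section{Main result}

\begin{theorem}[Optimal accuracy in the bi-level model]\label{thm:main}
Under Assumption~\ref{ass}, suppose that $k\to\infty$, $k\ln^2k=o(s)$, $n=o(d)$ and $\ln k=o(\lambda^2)$. If
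\[
\frac n{ks}\to\alpha\in[0,\infty]\qquad\text{and}\qquad\frac{2d\ln k}{\lambda^2n}\to\eta\in[0,\infty],
\]
then $\Opt\to\cA(\alpha,\eta)$. In particular, $\Opt\to1$ if and only if
\[
\frac{n}{ks+d\ln k/\lambda^2}\to\infty,
\]
and $\Opt\to0$ if and only if this ratio tends to $0$.
\end{theorem}

The four standing conditions hold throughout the ensemble of Definition~\ref{def:bilevel}.

\begin{corollary}[Optimal bi-level regions]\label{cor:regions}
In the bi-level ensemble,
\[
\Opt\to\begin{cases}
1&\text{if }t<1-r\text{ and }2(q+r)<p+1,\\
\cA(1/c_k,0)\in(0,1)&\text{if }t=1-r\text{ and }2(q+r)<p+1,\\
0&\text{otherwise.}
\end{cases}
\]
\end{corollary}

Compare this with \eqref{eq:mni}. The constraint $t<1-r$ belongs to the problem. The other constraint on $t$ belongs to MNI. For example, take $(p,q,r,t)=(3,\,1.45,\,0.5,\,0.3)$. The accuracy of MNI tends to $0$, while the optimal accuracy tends to $1$. The reason is that all $n$ points help to locate the favored subspace, whatever their labels. The proof shows that an optimal learner can discard everything about the inputs except the top $s$-dimensional eigenspace of their Gram matrix.

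\begin{theorem}[Learning curve of the many-class perceptron]\label{thm:iso}
In the model of Definition~\ref{def:iso}, fix $\eta\ge0$ and let $k\to\infty$, $\ln^3k=o(s)$ and $n/(ks)\to\alpha\in[0,\infty]$. Then the Bayes-optimal test accuracy converges to $\cA(\alpha,\eta)$. Moreover, as $\alpha\to\infty$,
\begin{equation}\label{eq:044}
1-\cA(\alpha,0)\sim\frac1{\sqrt{2\pi}\,K_0\,\alpha},\qquad K_0=\int_0^\infty\frac{\phi(x)^2}{\Phi(x)\Phi(-x)}\,dx .
\end{equation}
\end{theorem}

The constant $1/(\sqrt{2\pi}K_0)\approx0.44$ is the one found in \cite{OH} for the binary perceptron, whose optimal error is about $0.44\,s/n$. With many classes the optimal error is about $0.44\,ks/n$. So in the regime of small error, one positive example for every class is worth exactly one example of a binary problem. This gives a sharp form, independent of the algorithm, to the view in \cite{SAS} that the number of positive examples per class is what matters.

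\subsection{Proof sketch}

Start with the isotropic model and regularize it twice. Take $\eta>0$, and reveal $W$ through a Gaussian channel of precision $\gamma b^2s$. The posterior is then strongly log-concave. Let $v_m/b^2$ be the posterior mean squared error of the row $w_m$. Integration by parts in that row gives an exact identity, in which $s(1-\gamma v_m-v_m/b^2)$ equals a sum of $n$ terms, one for each training point.

We evaluate one term by leaving its training point out. On the scale $1/b$ of the feature margin, the predicted scores of that point converge to a Poisson process. Each leading score has an independent Gaussian error of variance $v_m$. If $\nu$ is a limit of the empirical distribution of the $v_m$, the identity becomes
\[
1-\gamma v=\alpha\,\frac v{v+\eta}\,F_\nu(v)\qquad\text{for $\nu$-almost every }v,
\]
where $F_\nu(v)$ is the analogue of $F$ for one class of error $v$ that competes against a population $\nu$. A heat-flow argument shows that $F_\nu$ is nondecreasing for every $\nu$. The left side is strictly decreasing, so $\nu$ is a point mass. The same argument applied to all classes at once shows that its location is unique.

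Both regularizations are then removed with the chain rule for entropy. Finally, we show that in the bi-level model the principal components recover each $z_i$ up to Gaussian noise of variance $d/(\lambda^2n)$ per coordinate. On the scale of the margin, this variance is $\eta$. The labels can therefore be coupled to those of Definition~\ref{def:iso}, and the same entropy argument transfers the learning curve. Appendices~\ref{app:proof}--\ref{app:bilevel} contain the full proof.

\section{Conclusion}

For an optimal learner, many classes multiply the cost of the favored features by $k$ and the cost of the unfavored features by $\ln k$. The accuracy is determined by these two costs through \eqref{eq:curve}. The additional polynomial loss found for MNI can be avoided.

The results are information-theoretic and asymptotic. We do not prove a rate of convergence or give an efficient algorithm that attains $\cA(\alpha,\eta)$. We also do not determine how fast the accuracy decays in the region where it tends to zero. Unequal class frequencies are a natural next case, since the limiting equation for $\nu$ already allows different classes to have different errors.

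\newpage
\appendix

Appendix~\ref{app:proof} deduces the theorems from five lemmas. Appendix~\ref{app:facts} lists the published results that we use, and Appendix~\ref{app:utility} proves four general bounds. Appendices~\ref{app:limit}--\ref{app:bilevel} prove the five lemmas.

\section{Notation}

We always take $k$ sufficiently large. The positive constants $C,c$ may change from line to line. They may depend on fixed parameters such as $\alpha,\eta,\gamma$, but not on $n,k,s,d,\lambda$.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol&Meaning\\
\midrule
$|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$&Euclidean, operator and Frobenius norms\\
$\Ent$, $\MI$&entropy and mutual information, in nats\\
$\acc(\ell\mid\cG)$&Bayes accuracy $\E\max_m\P(\ell=m\mid\cG)$\\
$L^\eta_m(S)$&label law $\P(\argmax(S+\sqrt\eta\zeta)=m)$, where $S\in\R^k$ and $\zeta\sim\cN(0,I_k)$\\
$Y$&side channel: the teacher matrix plus independent $\cN(0,1/(\gamma b^2s))$ entries\\
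$\mu$&expected maximum of $k$ independent standard normals; $\mu\sim b$\\
$Z$, $G$&matrices with rows $z_i$ and $g_i$, for $i\le N$\\
$A_N$&Gram matrix $\lambda ZZ^\top+GG^\top$ of $N$ points\\
rank of $m$ in $U$&position of $U_m$ when the entries of $U$ are sorted in decreasing order\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:iso}}\label{app:proof}

\begin{lemma}[The limiting functions]\label{lem:limit}
Formula \eqref{eq:psi} holds, and $\Psi$ decreases strictly and continuously from $1$ to $0$. On $(0,\infty)$, the function $F$ is finite, continuous and strictly increasing, and $F(\tau)\ge\tau$. As $\tau\to0$,
\[
F(\tau)\sim K_0\sqrt{2\tau},\qquad 1-\Psi(\tau)\sim\sqrt{\tau/\pi}.
\]
\end{lemma}

For $\alpha>0$ and $\eta,\gamma\ge0$, the left side of
\begin{equation}\label{eq:fp}
\gamma v+\alpha\frac v{v+\eta}F(v+\eta)=1
\end{equation}
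therefore increases strictly from $0$ to $\infty$ in $v$. The equation has a unique root $v(\alpha,\eta,\gamma)$, which is jointly continuous. Also $v(\alpha,\eta,0)$ tends to $\infty$ as $\alpha\to0$ and to $0$ as $\alpha\to\infty$.

\begin{lemma}[The regularized model]\label{lem:reg}
In Definition~\ref{def:iso}, fix $\eta,\gamma>0$ and let $k\to\infty$, $\ln^3k=o(s)$ and $n/(ks)\to\alpha\in(0,\infty)$. Then
\[
\acc(\ell_n\mid Y,z_{\le n},\ell_{<n})\to\Psi\big(v(\alpha,\eta,\gamma)+\eta\big).
\]
\end{lemma}

\begin{definition}[Admissible experiment]
Let $k\to\infty$, $\ln^3k=o(s)$ and $n_1/(ks)\to\alpha_1\in(0,\infty)$. Let $\cX$ be an observation that determines independent $\cN(0,I_s)$ vectors $\hat z_1,\dots,\hat z_{n_1}$. Let $W$ be as in Definition~\ref{def:iso} and independent of $\cX$. Let $\ell_1,\dots,\ell_{n_1}$ be labels on the same probability space. We call $(\cX,W,\ell)$ \emph{$\eta$-admissible} if the following hold.
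\begin{itemize}
\item[(A1)] There are labels $\ell'_i$ that are independent given $(\cX,W)$, have conditional laws $L^\eta(bW\hat z_i)$, and satisfy $\sum_i\P(\ell_i\ne\ell_i')=o(n_1)$.
\item[(A2)] For each $\gamma>0$, the rank $\varrho_i$ of $\ell_i$ in $Y\hat z_i$ satisfies $\sum_i\E\ln^2\varrho_i=O(n_1)$.
\item[(A3)] For each $\epsilon\in(0,\alpha_1)$, some function $\widehat W$ of $(\cX,\ell_{\le\epsilon ks})$ satisfies $\E\|\widehat W-W\|_F^2=O(k/b^2)$.
\end{itemize}
\end{definition}

\begin{lemma}[Transfer of the learning curve]\label{lem:transfer}
In an $\eta$-admissible experiment, suppose that $a_i=\acc(\ell_i\mid\cX,\ell_{<i})$ is nondecreasing in $i$. Then $a_i\to\cA(\alpha,\eta)$ whenever $i/(ks)\to\alpha\in(0,\alpha_1)$.
\end{lemma}

In every application below, the monotonicity of $a_i$ follows from exchangeability of the sample points.

\begin{lemma}[The isotropic model is admissible]\label{lem:iso}
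The model of Definition~\ref{def:iso}, with $\cX=(z_i)_{i\le n_1}$ and $\hat z_i=z_i$, is $\eta$-admissible.
\end{lemma}

For the bi-level model, first note that
\begin{equation}\label{eq:gram}
\Opt=\acc(\ell_{n+1}\mid A_{n+1},\ell_{\le n}).
\end{equation}
Indeed, a rule that uses only the Gram matrix and the labels has the same accuracy for every $O$. Conversely, if $O$ is Haar distributed, then the points are conditionally independent of the labels given their Gram matrix.

Rotating all the $z_i$ does not change $A_N$. Without changing the law of $(A_N,\ell)$, we may thus write the bi-level labels from now on as
\begin{equation}\label{eq:M}
\ell_i=\argmax Mz_i,\qquad M=(WW^\top)^{-1/2}W,
\end{equation}
where $W$ is as in Definition~\ref{def:iso} and independent of $(Z,G)$.

\begin{lemma}[The bi-level model is admissible]\label{lem:bilevel}
Let $k\to\infty$, $k\ln^2k=o(s)$, $n_1/(ks)\to\alpha_1\in(0,\infty)$ and $N\ge n_1$.
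\begin{itemize}
\item[(a)] Suppose that $N=o(d)$ and $2d\ln k/(\lambda^2N)\to\eta<\infty$. There are a teacher $W'$ and a matrix $\widehat Z$, generated from the top $s$-dimensional eigenspace of $A_N$ and independent randomness, such that $((A_N,\widehat Z),W',\ell)$ is $\eta$-admissible. The same holds with $\cX=\widehat Z$. Moreover, $\limsup\acc(\ell_N\mid A_N,\ell_{<N})\le\Psi(\eta)$.
\item[(b)] The experiment $(Z,W,\ell)$ is $0$-admissible.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
For $0<\alpha<\infty$, apply Lemmas~\ref{lem:transfer} and~\ref{lem:iso} with $n_1=2n$. The additional unlabeled points carry no information about $W$. Monotonicity in $n$ gives the case $\alpha=0$ and the lower bound for $\alpha=\infty$. A learner that knows $W$ has limiting accuracy $\Psi(\eta)$ by Lemma~\ref{lem:iid}(a), which gives the matching upper bound. Finally, \eqref{eq:044} follows from $\alpha F(v)=1$ and Lemma~\ref{lem:limit}.
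\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $a(N,i)=\acc(\ell_i\mid A_N,\ell_{<i})$. This is nondecreasing in both arguments, and $\Opt=a(n+1,n+1)$ by \eqref{eq:gram}.

\emph{Case $\alpha>0$ and $\eta<\infty$.} Fix $0<\alpha'<\alpha_1<\alpha$. Lemmas~\ref{lem:transfer} and~\ref{lem:bilevel}(a), with $N=n+1$, give $\liminf\Opt\ge\cA(\alpha',\eta)$. Let $\alpha'\uparrow\alpha$. If $\alpha=\infty$, the last claim of Lemma~\ref{lem:bilevel}(a) is the matching upper bound. If $\alpha<\infty$, take $N=n_1=\lceil(1+\epsilon)n\rceil$. Then
\[
\Opt\le a(N,n+1)\to\cA\big(\alpha,\eta/(1+\epsilon)\big),
\]
and we let $\epsilon\downarrow0$.

\emph{Case $\alpha>0$ and $\eta=\infty$.} Fix $\eta_0>0$ and let $d_0=\lfloor\eta_0\lambda^2n/(2\ln k)\rfloor$. Then $n=o(d_0)$, and eventually $d_0<d$. The Gram matrix for $d$ features can be simulated from the one for $d_0$ features by adding an independent Wishart matrix. By the first case, $\limsup\Opt\le\cA(\alpha,\eta_0)\le\Psi(\eta_0)$. Let $\eta_0\to\infty$.

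\emph{Case $\alpha=0$.} In the representation \eqref{eq:M}, reveal $Z$ and increase the number of labels to $\epsilon ks$. The matrix $G$ is then irrelevant. Lemmas~\ref{lem:transfer} and~\ref{lem:bilevel}(b) give $\limsup\Opt\le\cA(\epsilon,0)$, which tends to $0$ with $\epsilon$.

We have $\cA=1$ only when $(\alpha,\eta)=(\infty,0)$, and $\cA=0$ only when $\alpha=0$ or $\eta=\infty$. The two equivalences follow by passing to subsequences.
\end{proof}

Corollary~\ref{cor:regions} follows because $n/(ks)\sim n^{1-r-t}/c_k$ and $d/(\lambda^2n)\sim n^{2(q+r)-p-1}$.

\section{Useful results from elsewhere}\label{app:facts}

\begin{itemize}
\item[(F1)] \textbf{Log-concavity} \cite{BGL}. Marginals of log-concave functions are log-concave (Pr\'ekopa). Suppose that a law $\pi$ has density $e^{-|x|^2/(2\sigma^2)}$ times a log-concave function. Then
\[
\Var_\pi f\le\sigma^2\E_\pi|\nabla f|^2,\qquad \E_\pi e^{\ip\theta{x-\E x}}\le e^{\sigma^2|\theta|^2/2},\qquad \mathcal W_2(\pi',\pi)^2\le2\sigma^2\,\mathrm{KL}(\pi'\|\pi),
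\]
where $\mathcal W_2$ is the Wasserstein distance. We call a centered vector with the middle property $\sigma^2$-sub-Gaussian.

\item[(F2)] \textbf{Gaussian matrices} \cite{Ver}. An $N\times j$ standard Gaussian matrix $H$ with $j\le N$ satisfies $\|H^\top H/N-I\|\le C\sqrt{j/N}$ with probability at least $1-2e^{-j}$. Consequently, if $j=o(n_0)$, restricting a uniformly random $j$-dimensional subspace of $\R^N$ to $n_0$ fixed coordinates and multiplying by $\sqrt{N/n_0}$ is an isometry up to an error $C\sqrt{j/n_0}$, with probability at least $1-4e^{-j}$.

\item[(F3)] \textbf{Slepian and Davis--Kahan} \cite{Ver}. For jointly Gaussian standard normals, $\P(\max_mX_m\le x)$ is nondecreasing in the correlations. If a symmetric matrix is within $\epsilon<1/4$ of a rank-$s$ orthogonal projection in operator norm, then the projection on its top $s$ eigenvectors is within $C\epsilon$ of that projection.

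\item[(F4)] \textbf{Hypercontractivity} \cite{OD}. If $X,X'$ are $\rho$-correlated standard Gaussian vectors and $\rho\ge0$, then $\P(X\in S,X'\in S)\le\P(X\in S)^{2/(1+\rho)}$.

\item[(F5)] \textbf{Pinsker's inequality} gives $0\le\acc(\ell\mid\cG,\cG')-\acc(\ell\mid\cG)\le\sqrt{\MI(\ell;\cG'\mid\cG)/2}$.

\item[(F6)] \textbf{Poisson processes} \cite{LP}. A Poisson process $\cP$ of intensity $\Lambda$ satisfies Mecke's formula $\E\sum_{x\in\cP}h(x,\cP\setminus x)=\int\E h(x,\cP)\,\Lambda(dx)$. Independent displacements of its points give another Poisson process. In particular, $\cN(0,\tau)$ displacements turn the intensity $e^{-u}du$ into its translate $e^{-u+\tau/2}du$.
\end{itemize}

We also use an elementary fact. If fixed scores receive independent and identically distributed Gaussian noise, then the largest score is the most likely winner. This follows by swapping two noise variables.

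\section{Utility bounds}\label{app:utility}

The first bound shows that only a bounded number of classes compete for a given point.

\begin{lemma}[Rank of the winner]\label{lem:rank}
Let $(U_m)$ be a finite or countable random family whose intensity is at most $K\max(e^{-2u},e^{-u/2})\,du$. Suppose that $\P(\max U<-x)\le Ke^{-x/2}$ for $0\le x\le x_0$, and that $\P(|\omega_m|>x\mid U)\le2e^{-x^2/K}$ for all $m$ and $x\ge0$. Let $\ell$ be a random index with $U_\ell+\omega_\ell\ge\max(U+\omega)-K$. Then the rank $\varrho$ of $\ell$ in $U$ satisfies $\P(\varrho>j)\le C_Kj^{-1/32}$ whenever $\ln j\le x_0$.
\end{lemma}

\begin{proof}
Put $x=(\ln j)/4$. Except with probability $Ce^{-x/8}$, both the largest $U_m$ and its own $\omega_m$ are at least $-x/4$. In that case $U_\ell+\omega_\ell\ge-x/2-K$. The expected number of indices with $U_m<-x$ and $U_m+\omega_m\ge-x/2-K$ is at most
\[
2K\int_x^\infty e^{2u}e^{-(u/2-K)_+^2/K}du\le Ce^{-x}.
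\]
So $U_\ell\ge-x$ except with probability $Ce^{-x/8}$. By Markov's inequality, more than $j$ points lie above $-x$ with probability at most $Ce^{2x}/j$.
\end{proof}

The lemma applies with $x_0=\infty$ to all the Poisson competitions in this paper, uniformly over bounded noise variances.

If $X\sim\cN(0,1)$, then $bX-b^2$ has density $k^{-1}e^{-u-u^2/(2b^2)}$. This density is at least $1/k$ on $[-b^2,0]$. Hence $k$ independent standard normals satisfy
\begin{equation}\label{eq:lowtail}
\P\big(\max_m(bX_m-b^2)<-x\big)\le e^{-x}\qquad(0\le x\le b^2).
\end{equation}

\begin{lemma}[Independent classes]\label{lem:iid}
Let $(X_m,X'_m)_{m\le k}$ be independent pairs of jointly Gaussian standard normals with correlation $\rho$.
\begin{itemize}
\item[(a)] If $2b^2(1-\rho)\to\tau<\infty$, then $\P(\argmax X=\argmax X')\to\Psi(\tau)$. Also, adding to $X$ any vector of sup-norm $o_\P(1/b)$ changes its argmax with probability $o(1)$.
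\item[(b)] If $b^2(1-\rho)\le K$ and $X'_\ell\ge\max X'-K/b$, then the rank $\varrho$ of $\ell$ in $X$ satisfies $\E\ln^2\varrho\le C_K$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $bX'/\rho=bX+\sqrt{\tau_k}\,\xi$, where $\tau_k=b^2(\rho^{-2}-1)$ and $\xi$ is standard Gaussian and independent of $X$. Part (b) follows from \eqref{eq:lowtail} and Lemma~\ref{lem:rank}.

Part (a) is the limit of \cite{HR}. The intensity of the independent points $(bX_m-b^2,\xi_m)$ is dominated by $e^{-u}\phi(\xi)$ and converges to it. So these points converge to the Poisson process on each region $\{u+(\sqrt\tau+1)|\xi|>-x\}$, which has finite intensity. For large $x$, both winners lie in this region with probability close to one. This proves the first claim. It also shows that $b$ times the gap between the two largest $X_m$ converges in law to $u_1-u_2>0$, which proves the second.
\end{proof}

\begin{lemma}[Conditioning on a label]\label{lem:cond}
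Given $\cG$, let $X$ be a centered $\sigma^2$-sub-Gaussian vector with finitely or countably many coordinates. Let $y,y'$ take values in $\{1,2,\dots\}$, and put $p_a=\P(y=a\mid\cG)$. Then
\begin{equation}\label{eq:level1}
|\E[X\mid\cG,y]|^2\le2\sigma^2\ln(1/p_y),\qquad \P\big(\ln(1/p_y)>2\ln y+x\big)\le2e^{-x}.
\end{equation}
Moreover, with $\beta^2=1+\E\ln^2y+\E\ln^2y'$,
\begin{equation}\label{eq:stab}
\E\big|\E[X\mid\cG,y]-\E[X\mid\cG,y']\big|^2\le C\sigma^2\beta\,\P(y\ne y')^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\exp\ip\theta{\E[X\mid\cG,y=a]}\le e^{\sigma^2|\theta|^2/2}/p_a$ for finitely supported $\theta$. Optimizing over $\theta$ gives the first bound. The second follows by summing $p_a$ over those $a$ with $p_a<a^{-2}e^{-x}$.

Let $h(y,y')=\E[X\mid\cG,y,y']$. The same two bounds for the pair $(y,y')$ give $\E|h|^4\le C\sigma^4\beta^2$. Let $y''$ be a conditionally independent copy of $y'$ given $(\cG,y)$. Then $\P(y'\ne y'')\le2\P(y\ne y')$, and by Cauchy--Schwarz
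\[
\E\big|h(y,y')-\E[X\mid\cG,y]\big|^2=\tfrac12\E|h(y,y')-h(y,y'')|^2\le2(\E|h|^4)^{1/2}\,\P(y'\ne y'')^{1/2}.
\]
Exchange the roles of $y$ and $y'$ and use the triangle inequality.
\end{proof}

The last bound is the source of uniqueness.

\begin{lemma}[Monotonicity along the heat flow]\label{lem:heat}
Let $(L_a)$ be countably many log-concave functions on $\R^J$ whose sum is $1$ almost everywhere. Given $\tau>0$ and $u\in\R^J$, draw $\xi\sim\cN(0,I_J)$ and then draw $y$ with probabilities $L_a(u+\sqrt\tau\xi)$. Define
\[
P_a=\P(y=a),\qquad\Gamma_a=I-\Cov(\xi\mid y=a),\qquad\cF=\E|\E[\xi\mid y]|^2
\]
as functions of $(\tau,u)$, omitting any $a$ with $P_a\equiv0$. Fix $\tau_2$ and $u$, and let $u^\tau\sim\cN(u,(\tau_2-\tau)I)$. Then $\Gamma_a\succeq0$, the function $\tau^{-1}\E\cF(\tau,u^\tau)$ is nonincreasing, and for $0<\tau_1<\tau_2$,
\begin{equation}\label{eq:heat}
\cF(\tau_2,u)-\E\cF(\tau_1,u^{\tau_1})\ \ge\ \int_{\tau_1}^{\tau_2}\E\sum_a\big(P_a^3\tr\Gamma_a\big)(\tau,u^\tau)\,\frac{d\tau}{2\tau}\ \ge\ 0 .
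\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla\ln P_a=\E[\xi\mid y=a]/\sqrt\tau$ and $\nabla^2\ln P_a=-\Gamma_a/\tau$. The law of total variance gives $\cF=\sum_aP_a\tr\Gamma_a$, and (F1) gives $\Gamma_a\succeq0$. Given $y=a$, every one-dimensional projection of $\xi$ has density at most $1/(\sqrt{2\pi}P_a)$. Its variance is therefore at least $2\pi P_a^2/12$. Thus $I-\Gamma_a\succeq\frac12P_a^2I$.

The function $P_a$ solves $\partial_\tau P_a=\frac12\Delta P_a$. Direct differentiation gives the classical identity
\[
\big(\partial_\tau-\tfrac12\Delta\big)\frac{|\nabla P_a|^2}{P_a}=-P_a\|\nabla^2\ln P_a\|_F^2 .
\]
For $\tau\in[\tau_1,\tau_2]$, each derivative of $\ln P_a$ is a polynomial in conditional moments of $\xi$, so it is bounded by a constant times a power of $1+\ln(1/P_a)$. All terms in the identity are thus bounded, and we may average it over $u^\tau$ and integrate in $\tau$. Sum over $a$ by monotone convergence. For $g(\tau)=\E\cF(\tau,u^\tau)\le J$, this gives
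\[
(g/\tau)'=-\tau^{-2}\,\E\sum_aP_a\tr\Gamma_a^2,\qquad\text{and hence}\qquad g'=\tau^{-1}\,\E\sum_aP_a\tr\big(\Gamma_a(I-\Gamma_a)\big).
\]
The two matrix inequalities complete the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:limit}: the limiting functions}\label{app:limit}

\paragraph{The function $\Psi$.} Consider a point at $u$ with noise $x$. The points that beat it before or after the noise is added have total intensity $e^{-u}\E\max(1,e^{\sqrt\tau(\xi-x)})$. Mecke's formula and integration over $u$ give
\[
\Psi(\tau)=\int\frac{\phi(x)\,dx}{\E\max(1,e^{\sqrt\tau(\xi-x)})},
\]
which is \eqref{eq:psi}. The denominator increases strictly and continuously from $1$ to $\infty$.

\paragraph{Bounds on $F$.} Lemma~\ref{lem:rank} and \eqref{eq:level1} show that $|\E[\xi\mid u,y]|$ has bounded moments of every order, uniformly for bounded $\tau$. In particular $F$ is finite. The pairs $(u_j+\sqrt\tau\xi_j,\xi_j)$ form a Poisson process with the product intensity $e^{-u}e^{\sqrt\tau\xi}\phi(\xi)$. Hence $\xi_y\sim\cN(\sqrt\tau,1)$, and Jensen's inequality gives $F(\tau)\ge(\E\xi_y)^2=\tau$.

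\paragraph{Monotonicity and continuity.} Fix $0<\tau_1<\tau_2$. Apply Lemma~\ref{lem:heat} to $(u_1,\dots,u_J)$, where $L_a$ is the indicator that coordinate $a$ is largest, and average over $u$. By (F6), the full displaced configuration $u^\tau$ is a translate of the original Poisson process in law. Let $y^J$ be the winner among the first $J$ indices. Almost surely, $y^J=y$ for all large $J$. By \eqref{eq:stab}, $\E\cF(\tau,u^\tau)\to F(\tau)$ as $J\to\infty$. Therefore $F$ is nondecreasing and $F(\tau)/\tau$ is nonincreasing. Together these imply continuity.

For strictness, bound $\tr\Gamma_a$ below by its first diagonal entry and apply Fatou's lemma to \eqref{eq:heat}. Let $\xi$ now denote the standardized noise added to $u^\tau$, and let $p_a=\P(y=a\mid u^\tau)>0$. We obtain
\[
F(\tau_2)-F(\tau_1)\ge\int_{\tau_1}^{\tau_2}\E\Big[p_y^2\big(1-\Var(\xi_1\mid u^\tau,y)\big)\Big]\frac{d\tau}{2\tau}.
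\]
The factor $1-\Var(\xi_1\mid u^\tau,y)$ is nonnegative, as a limit of nonnegative terms. Its mean is $\E(\E[\xi_1\mid u^\tau,y])^2$. This is positive because the event $y=1$ is increasing in $\xi_1$, so that $\E[\xi_1\mid u^\tau,y=1]>0$. The integral is therefore positive.

\paragraph{Small $\tau$.} Let $S$ be the event $\{u_1-u_3\le\tau^{3/8}\}$. Its probability is $(1-e^{-\tau^{3/8}})^2\le\tau^{3/4}$. The gaps $u_1-u_j$, $j\ge2$, have intensity $e^xdx$ on $(0,\infty)$. Hence
\[
\P(y\ne y^2,\ S^c)\le\int_{\tau^{3/8}}^\infty e^{x-x^2/(4\tau)}dx,
\]
which is smaller than every power of $\tau$. Here $y^2$ is the winner among the first two indices. By \eqref{eq:stab}, replacing $y$ by $y^2$ on $S^c$ changes $F$ by $o(\sqrt\tau)$. By H\"older's inequality, the event $S$ contributes $O(\P(S)^{3/4})=o(\sqrt\tau)$ for either label. The same replacement changes $\Psi$ by $o(\sqrt\tau)$. Since $u_1-u_2$ is a standard exponential variable, the substitution $u_1-u_2=\sqrt{2\tau}\,x$ gives
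\begin{align*}
F(\tau)&=\sqrt{2\tau}\int_0^\infty e^{-\sqrt{2\tau}x}\frac{\phi(x)^2}{\Phi(x)\Phi(-x)}dx+o(\sqrt\tau),\\
1-\Psi(\tau)&=\sqrt{2\tau}\int_0^\infty e^{-\sqrt{2\tau}x}\,\Phi(-x)\,dx+o(\sqrt\tau).
\end{align*}
The integrals tend to $K_0$ and $1/\sqrt{2\pi}$. \qed

\section{Proof of Lemma \ref{lem:reg}: the regularized model}\label{app:reg}

\subsection{The posterior}

Let $D$ consist of $Y$ and some labeled points. By (F1), each $L_m^\eta$ is log-concave. The posterior of $W$ given $D$ is a Gaussian of precision $(1+\gamma b^2)s$ multiplied by the factors $L^\eta_{\ell_i}(bWz_i)$. So (F1) applies to it with $\sigma^2\le1/(\gamma b^2s)$. Define
\[
\bar w_m=\E[w_m\mid D],\qquad e_m=w_m-\bar w_m,\qquad\Omega_{mm'}=b^2\E[\ip{e_m}{e_{m'}}\mid D],\qquad v_m=\Omega_{mm}.
\]
Then $0\preceq\Omega\preceq I/\gamma$. Let $\nu_D=k^{-1}\sum_m\delta_{v_m}$, a probability measure on $[0,1/\gamma]$.

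Put $\chi=b^2\max_{m,m'}|\ip{w_m}{w_{m'}}-\mathbf 1_{m=m'}|$ and $\epsilon_k=Cb^2\sqrt{\ln k/s}$, which tends to $0$. For large enough $C$, Bernstein's inequality gives $\E(\chi-\epsilon_k)_+\le\epsilon_k/k$. Call $D$ \emph{typical} if $\E[\chi\mid D]\le2\epsilon_k$. By Markov's inequality this has probability at least $1-1/k$. For typical $D$, uniformly in $m$ and $m'$,
\begin{equation}\label{eq:typ}
b^2\ip{\bar w_m}{\bar w_{m'}}=b^2\mathbf 1_{m=m'}-\Omega_{mm'}+o(1).
\end{equation}

\subsection{The scores of a fresh point}

Fix $D$. Draw $W$ from the posterior, and draw a fresh point $z$ with noise $\zeta$ and label $\ell$. Put
\[
U_m=b\ip{\bar w_m}z-b^2,\qquad\omega_m=b\ip{e_m}z,
\]
so that $\ell=\argmax(U+\omega+\sqrt\eta\zeta)$. Given $z$, the vector $\omega$ is centered and $|z|^2/(\gamma s)$-sub-Gaussian. For a continuous function $f$ on $[0,1/\gamma]$, define
\[
\Theta_f(D)=\eta^{-1/2}\,\E\Big[\sum_mf(v_m)\,\E[\omega_m\mid D,z,\ell]\,\E[\zeta_m\mid D,z,\ell]\ \Big|\ D\Big].
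\]
Cauchy--Schwarz and \eqref{eq:level1} give $|\Theta_f(D)|\le C\ln k$ for every $D$.

For a probability measure $\nu$ on $[0,1/\gamma]$, let $\cP=\{(u_j,v_j)\}$ be a Poisson process with intensity $e^{-u-v/2}\,du\,\nu(dv)$. Let $y=\argmax_j(u_j+\sqrt{v_j+\eta}\,\xi_j)$, and define
\[
\Theta_f(\nu)=\E\sum_jf(v_j)\frac{v_j}{v_j+\eta}\big(\E[\xi_j\mid\cP,y]\big)^2 .
\]

\begin{lemma}[Poisson limit]\label{lem:cavity}
The quantities $\Theta_f(D)$ are uniformly bounded over typical $D$. Along any sequence of typical data sets with $k\to\infty$ and $\nu_D\to\nu$ weakly,
\[
\Theta_f(D)\to\Theta_f(\nu)\qquad\text{and}\qquad\E\big[\max_m\P(\ell=m\mid D,z)\ \big|\ D\big]\to\acc(y\mid\cP).
\]
\end{lemma}

\begin{proof}
All probabilities in this proof are conditional on $D$.

\emph{Step 1: the rank of the label.} By \eqref{eq:typ}, $|\bar w_m|^2=1+O(b^{-2})$. So the density of $U_m$ is at most $Ck^{-1}\max(e^{-2u},e^{-u/2})$. The correlations between different $U_m$ are at most $\rho=C/b^2$. For $0\le x\le b^2$, Slepian's inequality gives
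\[
\P(\max U<-x)\le\P\Big(\sqrt\rho X_0+\sqrt{1-\rho}\max_{1\le m\le k}X_m<b-\frac{x-C}b\Big)\le e^{-cx^2}+Ce^{-x/2},
\]
where the $X_m$ are independent standard normals. The last step splits on the event $\sqrt\rho X_0<-x/(2b)$ and uses \eqref{eq:lowtail}. Apply Lemma~\ref{lem:rank} on the event $|z|^2\le2s$, whose complement has probability at most $e^{-cs}\le1/k$. The rank $\varrho$ of $\ell$ in $U$ then satisfies
\begin{equation}\label{eq:ranktail}
\P(\varrho>j)\le Cj^{-1/32}\qquad\text{for all }j.
\end{equation}
The event $|z|^2>2s$ contributes $O(e^{-cs}\ln k)$ to $\Theta_f(D)$, and we ignore it below. Given $z$, the rank determines the label. Thus \eqref{eq:level1} and \eqref{eq:ranktail} give the uniform bound on $\Theta_f(D)$.

\emph{Step 2: convergence with two replicas.} Let $W^1,W^2$ be independent posterior samples, with errors $e^1_m,e^2_m$ and score errors $\omega^1_m,\omega^2_m$. We claim that the points $(U_m,v_m,\omega^1_m,\omega^2_m)$ converge in law to $\cP$ with two independent $\cN(0,v_j)$ marks at each point.

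Fix $j$ and a set $S$ of $j$ classes. The vector $U_S$ is Gaussian with mean $-b^2\mathbf 1$ and covariance $b^2I-\Omega_S+o(1)$. The inverse covariance is $b^{-2}I+b^{-4}(\Omega_S+o(1))$. Since $\phi(b)/b=1/k$, the density of $U_S$ at $u$ is
\begin{equation}\label{eq:dens}
k^{-j}\exp\big(-\mathbf 1^\top u-\tfrac12\mathbf 1^\top\Omega_S\mathbf 1+o(1)\big),
\end{equation}
uniformly in $S$ and locally uniformly in $u$. The variance bound in (F1) gives, uniformly in $m$ and $m'$,
\[
b^2\ip{e^l_m}{\bar w_{m'}}=O_\P(b/\sqrt s),\qquad b^2\ip{e^l_m}{e^{l'}_{m'}}=\Omega_{mm'}\mathbf 1_{l=l'}+O_\P(1/\sqrt s).
\]
Given the replicas, these are the covariances of the jointly Gaussian variables $\omega^l_m$ with $U_{m'}$ and $\omega^{l'}_{m'}$. Hence, given the replicas and $U_S=u$, the marks have mean $o_\P(1)$ and covariance $\Omega_S\oplus\Omega_S+o_\P(1)$.

Since $\sum_{m'}\Omega_{mm'}^2\le\gamma^{-2}$, the off-diagonal entries of $\Omega_S$ are $o(1)$ for all but a vanishing fraction of the sets $S$. They are bounded for the remaining sets. Summing \eqref{eq:dens} over ordered tuples shows that every factorial moment measure converges vaguely to that of the marked Poisson process. The claim follows by the method of moments.

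The density bound in Step 1 and the sub-Gaussian bound on $\omega$ prevent points with $U_m>-x$ from escaping to infinity in any coordinate. So for each fixed $J$, the $J$ points with the largest $U_m$ converge in law together with their marks. Denote their coordinates by $(U_{[J]},v_{[J]},\omega_{[J]})$.

Let $g$ be a bounded continuous function of these coordinates. Let $\bar g(U_{[J]},v_{[J]})$ be its average over independent $\cN(0,v_j)$ marks. Write $g^1,g^2$ for its values on the two replicas. Then
\begin{equation}\label{eq:condlaw}
\E\big(\E[g\mid z]-\bar g\big)^2=\E\big[(g^1-\bar g)(g^2-\bar g)\big]\to0 .
\end{equation}
By the sub-Gaussian bound, this extends to continuous $g$ with $|g|\le C(1+|\omega_{[J]}|)$.

\emph{Step 3: truncation.} Let $\ell^J$ be the winner among the $J$ classes with the largest $U_m$. By \eqref{eq:ranktail} and Lemma~\ref{lem:cond}, replacing $\ell$ by $\ell^J$ changes both quantities in the lemma by at most $CJ^{-c}$. The same is true in the Poisson model, where we split the noise as $\sqrt{v_j+\eta}\,\xi_j=\omega_j+\sqrt\eta\,\zeta_j$.

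After this replacement, the conditional mean of $\zeta_m$ vanishes outside the top $J$ classes. Both quantities are then expectations of continuous functions of $v_{[J]}$ and of the finitely many numbers
\[
\P(\ell^J=a\mid z),\qquad\E[\omega_j\mathbf 1_{\ell^J=a}\mid z],\qquad\E[\zeta_j\mathbf 1_{\ell^J=a}\mid z]\qquad(a,j\le J),
\]
where classes are indexed by rank. After $\zeta$ is integrated out, \eqref{eq:condlaw} applies to each of these numbers. The limiting probabilities, which occur as denominators, are almost surely positive. The functions are bounded by $C(1+\ln J)$, by \eqref{eq:level1}. So the truncated quantities converge. Now let $J\to\infty$.

Finally, in the Poisson model $y$ depends on the noise only through $\xi$. We have $\E[\omega_j\mid\cP,\xi]=v_j\xi_j/\sqrt{v_j+\eta}$ and $\E[\zeta_j\mid\cP,\xi]=\sqrt\eta\,\xi_j/\sqrt{v_j+\eta}$. This identifies the limit as $\Theta_f(\nu)$.
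\end{proof}

\subsection{An equation for each class}

Let $D^+$ contain $Y$ and $n$ labeled points, and let $D$ omit the last point. A superscript $+$ refers to $D^+$. Integrate the vector field $w_m-\bar w_m^+$, whose divergence is $s$, by parts against the posterior. This gives
\begin{equation}\label{eq:ibp}
s\big(1-(\gamma+b^{-2})v_m^+\big)=\sum_{i\le n}T_{im},\qquad T_{im}=-\Cov\big(b\ip{w_m}{z_i},\ (\partial_m\ln L^\eta_{\ell_i})(bWz_i)\ \big|\ D^+\big).
\end{equation}
Let $f$ be Lipschitz on $[0,1/\gamma]$. Let $\psi$ be a function of probability measures on this interval that is Lipschitz for the Wasserstein distance $\mathcal W_1$. Multiply \eqref{eq:ibp} by $\psi(\nu_{D^+})f(v_m^+)/(ks)$, sum over $m$, and use exchangeability in $i$:
\begin{equation}\label{eq:tested}
\E\Big[\psi(\nu_{D^+})\int f(v)(1-\gamma v)\,\nu_{D^+}(dv)\Big]=\frac n{ks}\,\E\Big[\psi(\nu_{D^+})\sum_mf(v_m^+)T_{nm}\Big]+o(1).
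\end{equation}

We next remove the superscripts from the weights on the right. Let $\pi_n=\P(\ell_n=a\mid D,z_n)$, evaluated at $a=\ell_n$. The density of the new posterior with respect to the old one is at most $1/\pi_n$. A standard deviation is $1$-Lipschitz for $\mathcal W_2$, so (F1) gives
\[
\max_m\big(\sqrt{v_m^+}-\sqrt{v_m}\big)^2\le\frac{2\ln(1/\pi_n)}{\gamma s}.
\]
Since $\E\ln(1/\pi_n)\le\ln k$, we get $\E\max_m|v_m^+-v_m|^2\le C\ln k/s$.

Gaussian integration by parts gives $\partial_m\ln L^\eta_\ell(S)=\E[\zeta_m\mid S,\ell]/\sqrt\eta$. These derivatives sum to zero, and only the one with $m=\ell$ is positive. Their absolute values thus sum to $2\E[\zeta_\ell\mid S,\ell]/\sqrt\eta$, whose $L^4$ norm is $O(\sqrt{\ln k})$. In $T_{nm}$ we may replace $b\ip{w_m}{z_n}$ by $\omega_m=b\ip{w_m-\bar w_m}{z_n}$, and $\max_m|\omega_m|$ also has $L^4$ norm $O(\sqrt{\ln k})$. Hence $\sum_m|T_{nm}|$ has $L^2$ norm $O(\ln k)$. Removing the superscripts therefore costs $O(\sqrt{\ln^3k/s})=o(1)$.

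We have $T_{nm}=-\eta^{-1/2}\Cov(\omega_m,\zeta_{nm}\mid D^+)$. Also $\E[\omega_m\zeta_{nm}\mid D,z_n]=0$. It follows that $\E[\sum_mf(v_m)T_{nm}\mid D]=\Theta_f(D)$.

By compactness, pass to a subsequence along which $\nu_D$ converges in law to a possibly random measure $\nu$. Then $\nu_{D^+}$ has the same limit. Atypical data contribute $O(\ln k/k)$. Lemma~\ref{lem:cavity} and Skorokhod's representation turn \eqref{eq:tested} into
\[
\E\Big[\psi(\nu)\int f(v)(1-\gamma v)\,\nu(dv)\Big]=\alpha\,\E\big[\psi(\nu)\Theta_f(\nu)\big].
\]

Add to $\cP$ a tagged class with index $0$ and score $u+\sqrt\tau\xi_0$. Let $\cF_\cP(\tau,u)$ be the mean of $(\E[\xi_0\mid\cP,y])^2$ given $\cP$. Mecke's formula gives
\[
\Theta_f(\nu)=\int f(v)\frac v{v+\eta}F_\nu(v)\,\nu(dv),\qquad F_\nu(v)=\int e^{-u-v/2}\,\E\cF_\cP(v+\eta,u)\,du .
\]
Let $f$ and $\psi$ range over countable dense families. We conclude that, almost surely,
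\begin{equation}\label{eq:perclass}
1-\gamma v=\alpha\frac v{v+\eta}F_\nu(v)\qquad\text{for $\nu$-almost every }v.
\end{equation}

\subsection{All classes have the same error}

Given $\cP$, let $L_a(x)$ be the probability that class $a$ wins when the tagged score is $x$. The winning event is convex in $x$ and the noise variables jointly. So $L_a$ is log-concave, by (F1) for finitely many competitors and a decreasing limit. Lemma~\ref{lem:heat} with $J=1$ gives, for $v<v'$,
\[
\E_{\xi}\,\cF_\cP\big(v+\eta,\ u+\sqrt{v'-v}\,\xi\big)\le\cF_\cP(v'+\eta,u).
\]
Integrate against $e^{-u-v'/2}du$. The displacement by $\sqrt{v'-v}\,\xi$ maps this measure to $e^{-u-v/2}du$. Hence $F_\nu(v)\le F_\nu(v')$.

The right side of \eqref{eq:perclass} is thus nondecreasing in $v$, and the left side is strictly decreasing. So $\nu=\delta_v$ for some $v$. In that case $\cP$ is a translate of the process in Definition~\ref{def:limit}, and \eqref{eq:perclass} is equation \eqref{eq:fp}. Therefore $v=v(\alpha,\eta,\gamma)$.

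This holds along every convergent subsequence, so $\nu_D\to\delta_v$ in probability. All noise variances in the limit are equal, so $\acc(y\mid\cP)=\Psi(v+\eta)$. The second limit in Lemma~\ref{lem:cavity} completes the proof. \qed

\section{Proof of Lemmas \ref{lem:transfer} and \ref{lem:iso}: removing the regularization}\label{app:transfer}

\subsection{Proof of Lemma \ref{lem:transfer}}

Fix $\epsilon\in(0,\alpha_1)$, $\gamma>0$ and $\eta'\in(\eta,\eta+1)$. All sums are over $i\le n_1$.

\emph{Step 1: adding the side channel.} Let $a_i^Y=\acc(\ell_i\mid\cX,Y,\ell_{<i})$ and $j=\lfloor\epsilon ks\rfloor$. Given $W$, the channel $Y$ is independent of everything else. The chain rule and (A3) give
\[
\sum_{i>j}\MI(\ell_i;Y\mid\cX,\ell_{<i})\le\MI(W;Y\mid\cX,\ell_{\le j})\le\frac{\gamma b^2s}2\,\E\|W-\widehat W\|_F^2\le C_\epsilon\gamma ks .
\]
The middle step bounds the information by the divergence from the same Gaussian channel centered at $\widehat W$. The constant $C_\epsilon$ does not depend on $\gamma$. By (F5) and Cauchy--Schwarz,
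\begin{equation}\label{eq:t1}
\frac1{ks}\sum_i|a_i-a_i^Y|\le\epsilon+C_\epsilon\sqrt\gamma .
\end{equation}

\emph{Step 2: changing the labels.} Given $(\cX,W)$, couple each $\ell_i'$ maximally, and independently over $i$, with a label $\tilde\ell_i$ of law $L^{\eta'}(bW\hat z_i)$. Let $\bar\delta=n_1^{-1}\sum_i\P(\ell_i\ne\tilde\ell_i)$. The maximal coupling is at least as good as adding extra noise of variance $\eta'-\eta$. So (A1) and Lemma~\ref{lem:iid}(a) give
\[
\limsup\bar\delta\le1-\Psi(\eta'-\eta).
\]
The labels $\tilde\ell_i$ also satisfy (A2), uniformly in $\eta'$. Indeed, given $\hat z_i$ with $|\hat z_i|^2\ge s/2$, the pairs formed by the side-channel score and the noisy score are independent over classes. They are Gaussian with correlation $1-O(b^{-2})$, so Lemma~\ref{lem:iid}(b) applies. The remaining event has probability at most $e^{-cs}$.

In the rest of this step, condition all entropies on $(\cX,Y)$. Given $\tilde\ell_i$, we can describe $\ell_i$ by saying whether it differs and, if it does, giving its rank $\varrho_i$ with a code of length $\ln(2\varrho_i^2)$. By (A2) and Cauchy--Schwarz, $\sum_i\Ent(\ell_i\mid\tilde\ell_i)\le C_\gamma n_1\sqrt{\bar\delta}$. The same bound holds with the two label sequences exchanged. Therefore
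\begin{align*}
\sum_i\MI(\ell_i;\tilde\ell_{<i}\mid\ell_{<i})&\le\Ent(\ell,\tilde\ell)-\sum_i\Ent(\ell_i\mid\ell_{<i},\tilde\ell_{<i})\\
&=\sum_i\Ent(\tilde\ell_i\mid\ell_{\le i},\tilde\ell_{<i})\le C_\gamma n_1\sqrt{\bar\delta},
\end{align*}
and again the symmetric bound holds. When both pasts are given, the Bayes accuracies for $\ell_i$ and $\tilde\ell_i$ differ by at most $\P(\ell_i\ne\tilde\ell_i)$. Put $\tilde a_i=\acc(\tilde\ell_i\mid\cX,Y,\tilde\ell_{<i})$. Then (F5) gives
\begin{equation}\label{eq:t2}
\frac1{ks}\sum_i|a_i^Y-\tilde a_i|\le C_\gamma\bar\delta^{1/4}.
\end{equation}

\emph{Step 3: taking limits.} Since $W$ is independent of $\cX$, only $\hat z_{\le i}$ matters in $\tilde a_i$. By Lemma~\ref{lem:reg},
\[
\tilde a_{\lceil\alpha ks\rceil}\to\Psi\big(v(\alpha,\eta',\gamma)+\eta'\big)\qquad\text{for each }\alpha\in(0,\alpha_1).
\]
Combine this with \eqref{eq:t1} and \eqref{eq:t2}. Let $k\to\infty$, then $\eta'\downarrow\eta$, then $\gamma\downarrow0$, and then $\epsilon\downarrow0$. Continuity of the root of \eqref{eq:fp} and dominated convergence show that $\alpha\mapsto a_{\lceil\alpha ks\rceil\wedge n_1}$ converges to $\cA(\cdot,\eta)$ in $L^1(0,\alpha_1)$. These functions are monotone and their limit is continuous. The convergence is therefore locally uniform on $(0,\alpha_1)$. \qed

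\subsection{Proof of Lemma \ref{lem:iso}}

Condition (A1) holds with $\ell'=\ell$, and the argument in Step 2 above gives (A2). For (A3) we average the positive examples of each class. Put $\theta_i=bz_i/\sqrt{b^2|z_i|^2+\eta s}$ and $j=\lfloor\epsilon ks\rfloor$, and let
\[
\hat w_m=\frac{k\sqrt s}{j\mu}\sum_{i\le j}\mathbf 1_{\ell_i=m}\,\theta_i .
\]
We have $|\theta_i|\le1$ and $\kappa:=\E|\theta_i|^2=1-O(b^{-2})$. Given the points, the normalized noisy scores of point $i$ form a standard Gaussian vector in $\R^k$, equal to $\sqrt sW\theta_i$ plus independent noise. Gaussian regression gives $\E\ip{w_{\ell_i}}{\theta_i}=\kappa\mu/\sqrt s$.

The score vectors of points $1$ and $2$ have correlation $\rho=\ip{\theta_1}{\theta_2}$. Expanding the class indicators in Hermite polynomials gives
\[
\P(\ell_1=\ell_2\mid z_1,z_2)=\sum_{l\ge0}h_l\rho^l,\qquad h_l\ge0,\quad\sum_lh_l=1.
\]
For $X\sim\cN(0,I_k)$, symmetry gives
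\begin{equation}\label{eq:classmean}
\E[X_{m'}\mathbf 1_{\argmax X=m}]=\frac\mu{k-1}\Big(\mathbf 1_{m=m'}-\frac1k\Big),
\end{equation}
so $h_1=\mu^2/(k-1)$. Applying (F4) at correlation $1/\ln k$ gives $h_l\le e^2(\ln k)^l/k$.

The law of $\rho$ is symmetric, with $\E\rho^2=\kappa^2/s$ and $\E\rho^4\le3/s^2$. Also $\P(|\rho|>1/(2\ln k))\le2e^{-s/(8\ln^2k)}=o(1/(ks))$. Hence
\[
\E[\rho\,\mathbf 1_{\ell_1=\ell_2}]=\frac{\mu^2\kappa^2}{(k-1)s}+O\Big(\frac{\ln^3k}{ks^2}\Big)+o\Big(\frac1{ks}\Big)=\frac{\mu^2\kappa^2+o(1)}{(k-1)s}.
\]
Expanding the square now gives
\[
\frac1k\E\|\widehat W-W\|_F^2\le1-2\kappa+\frac{k\kappa^2}{k-1}+\frac{ks/j+o(1)}{\mu^2}=O(b^{-2}).\qquad\qed
\]

\section{Proof of Lemma \ref{lem:bilevel}: unfavored features act as score noise}\label{app:bilevel}

We prove part (a) and return to part (b) at the end. Put $\delta=d/(\lambda^2N)$, so that $b^2\delta\to\eta$. Note that $s/N=O(1/k)$. Call the first $n_0=\lceil s\sqrt k\rceil$ points \emph{anchors}. They are used only in the analysis, to fix a rotation. Since $n_0\ln^2k=o(n_1)$, they are negligible in (A1) and (A2). The other points are exchangeable in the construction below, so estimates for one of them hold for all.

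\subsection{Principal components}

In this subsection, all bounds hold outside an event of probability $Ce^{-cs}$. We write $\approx$ for equality up to $o(1/b)$ in operator norm. Define
\[
E=\frac{GG^\top-(d-s)I}{\lambda N},\qquad B=\frac{A_N-(d-s)I}{\lambda N}=\frac{ZZ^\top}N+E,\qquad Q=Z(Z^\top Z)^{-1/2}.
\]
Applying (F2) to $Z$, $G^\top$ and $G^\top Q$ gives
\[
Z/\sqrt N\approx Q,\qquad\|E\|\le C\sqrt\delta\le C/b,\qquad Q^\top EQ\approx0.
\]

Let $V\in\R^{N\times s}$ be a uniformly random orthonormal basis of the top $s$-dimensional eigenspace of $A_N$. Let $T$ be an independent $s\times s$ Wishart matrix with $N$ degrees of freedom. Set $\widehat Z=VT^{1/2}$, with rows $\hat z_i$. The law of $A_N$ is invariant under orthogonal conjugation, so $V$ is a uniformly random frame. Hence $\widehat Z$ has independent standard normal entries, and $\widehat Z/\sqrt N\approx V$.

By (F3), $\|VV^\top-QQ^\top\|\le C/b$. The singular values of $V^\top Q$ are therefore $1-O(b^{-2})$. Substituting $V=QQ^\top V+O(1/b)$ gives $V^\top EV\approx0$, and so $V^\top BV\approx I$. Both $B(I-VV^\top)$ and $(I-VV^\top)Q$ have norm $O(1/b)$. It follows that
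\[
BQ\approx V(V^\top BV)V^\top Q\approx VV^\top Q.
\]

Let $V_0,Z_0$ be the anchor rows of $V,Z$, and let $R$ be the orthogonal polar factor of $V_0^\top Z_0$. The joint column space of $V$ and $Z$ is uniformly random and has dimension at most $2s$. By (F2), $(\sqrt N/n_0)V_0^\top Z_0\approx V^\top Q$. The right side is within $o(1/b)$ of an orthogonal matrix, so $R\approx V^\top Q$. With $\Delta=\widehat ZR-Z$, we obtain
\begin{equation}\label{eq:pca}
\frac{\widehat ZR}{\sqrt N}\approx\frac{BZ}{\sqrt N},\qquad\frac{\|\Delta\|}{\sqrt N}\le C\sqrt\delta+o(1/b).
\end{equation}

Rotating the non-anchor rows of $(Z,G,V)$ preserves their joint law, leaves $R$ unchanged, and rotates the non-anchor rows of $\Delta$. A uniform unit vector in $\R^{N-n_0}$ has a projection of length at most $C\sqrt{s/N}$ on a given $s$-dimensional subspace. So for each $i>n_0$,
\begin{equation}\label{eq:row}
|R^\top\hat z_i-z_i|\le\sqrt s\,\big(C\sqrt\delta+o(1/b)\big).
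\end{equation}

Define $W'=WR^\top$. It has the same law as $W$ and is independent of $(Z,G,V,T)$, hence of $\cX$.

We need one comparison between $M$ and $W$. The matrix $(WW^\top)^{1/2}$ is independent of the uniformly random frame $M$. By (F2), it is within $C\sqrt{k/s}$ of $I$ with probability at least $1-2e^{-k}$. Given this matrix, each coordinate of $(W-M)z$ is a multiple, of size at most $C\sqrt{k/s}$, of the projection of $z$ on a uniform unit vector. Thus, for any $z$ independent of $W$ with $|z|^2\le2s$,
\begin{equation}\label{eq:MW}
\|(W-M)z\|_\infty\le C\sqrt{k\ln k/s}=o(1/b)\qquad\text{with probability }1-O(1/k).
\end{equation}

\subsection{Condition (A1)}

Lemma~\ref{lem:iid}(a) has the following consequence.
\begin{itemize}
\item[$(*)$] Let $(z,z')$ be independent of $W$, with $z\sim\cN(0,I_s)$ and $|z-z'|^2=o_\P(s/b^2)$. Then $Wz$ and $Wz'$ have the same argmax with probability tending to one. This remains true if either vector is perturbed by $o_\P(1/b)$ in sup-norm.
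\end{itemize}
If $\eta=0$, take $\ell_i'=\argmax W'\hat z_i$. Then (A1) follows from \eqref{eq:row}, \eqref{eq:MW} and $(*)$. The last claim of part (a) is trivial in this case.

Now let $\eta>0$, so that $\delta\asymp b^{-2}$, and fix $i>n_0$. Let $Z_-,G_-$ omit row $i$. The off-diagonal entries in column $i$ of $A_N$ form the vector
\[
o_i=\lambda Z_-z_i+G_-g_i.
\]
Let $\cH$ be generated by $(Z_-,G_-,o_i,W)$. Let $\cH^+$ be generated by $\cH$, the diagonal entry $(A_N)_{ii}$, $V$ and $T$. Then $\cH^+$ determines $\cX$, $R$, $W'$ and all labels other than $\ell_i$.

\emph{The law of $z_i$ given $\cH$.} This law is Gaussian, with some mean $\bar z$ and with covariance
\[
\Sigma=\big(I+\lambda^2Z_-^\top(G_-G_-^\top)^{-1}Z_-\big)^{-1}=\delta\,(I+o_\P(1)).
\]
The estimate holds in operator norm, by (F2) and $N=o(d)$. Consider the $\cH$-measurable vector $\check z=Z_-^\top o_i/(\lambda N)$. It satisfies
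\[
\E\big[|z_i-\check z|^2\mid Z_-,G_-\big]=\Big\|I-\frac{Z_-^\top Z_-}N\Big\|_F^2+\frac{\|Z_-^\top G_-\|_F^2}{\lambda^2N^2}=s\delta\,(1+o_\P(1)).
\]
This matches $\tr\Sigma$, so orthogonality gives $|\bar z-\check z|^2=o_\P(s\delta)$. Row $i$ of $BZ$ is $\check z+B_{ii}z_i$, where $B_{ii}=O_\P(s/N+\sqrt{\delta/N})=o_\P(1/b)$. By \eqref{eq:pca}, exchangeability and Markov's inequality, row $i$ of $\widehat ZR-BZ$ has squared length $o_\P(s/b^2)$. Therefore
\begin{equation}\label{eq:mean}
|R^\top\hat z_i-\bar z|^2=o_\P(s/b^2).
\end{equation}

\emph{The diagonal entry adds almost no information.} Let $g^\parallel$ be the projection of $g_i$ on the row space of $G_-$. Then
\[
(A_N)_{ii}=\lambda|z_i|^2+|g^\parallel|^2+\chi^2_{d-s-N+1},
\]
and the last term is independent of $(\cH,z_i,g^\parallel)$. The first two terms differ from a constant by $O_\P(\lambda\sqrt s+\sqrt N)$. This is $o_\P(\sqrt d)$, because $\lambda^2s/d=s/(N\delta)=O(b^2/k)$. A shift of size $o(\sqrt d)$ changes the chi-squared law by $o(1)$ in total variation. So the law of $(\cH,z_i,(A_N)_{ii})$ is within $o(1)$ of a law under which the last entry is independent of the rest. The pair $(V,T)$ is generated from $A_N$ and independent randomness. Consequently, the law of $z_i$ given $\cH^+$ is within $o(1)$ of $\cN(\bar z,\Sigma)$ in expected total variation.

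\emph{The law of the label.} Let $h\sim\cN(0,I_s)$ be independent of everything else, and set
\[
z=\bar z+\Sigma^{1/2}h,\qquad z'=R^\top\hat z_i+\frac{\sqrt\eta}bh .
\]
By \eqref{eq:mean}, this pair satisfies the hypotheses of $(*)$. Using \eqref{eq:MW} for $z$ and for $h$, we find that with probability tending to one
\[
\argmax Mz=\argmax\big(bW'\hat z_i+\sqrt\eta\,Mh\big).
\]
Given $\cH^+$, the vector $Mh$ is standard Gaussian in $\R^k$. Hence
\begin{equation}\label{eq:tv}
\E\ \mathrm{TV}\big(\mathrm{Law}(\ell_i\mid\cH^+),\ L^\eta(bW'\hat z_i)\big)\to0 .
\end{equation}
Taking $i=N$ and applying Lemma~\ref{lem:iid}(a) proves the last claim of part (a).

By convexity, \eqref{eq:tv} still holds when $\cH^+$ is replaced by $(\cX,W',\ell_{<i})$. Given $(\cX,W')$, generate the pairs $(\ell_i,\ell_i')$ in order. At step $i$, use a maximal coupling of $\mathrm{Law}(\ell_i\mid\cX,W',\ell_{<i})$ and $L^\eta(bW'\hat z_i)$. The sequence $\ell$ has its correct joint law. The $\ell'_i$ are conditionally independent with the required laws, and $\P(\ell_i\ne\ell_i')\to0$ uniformly over $i>n_0$. This proves (A1).

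\subsection{Condition (A2)}

Let $Y$ be the side channel for $W'$. Fix $i>n_0$ and condition on $(z_i,\hat z_i,R)$. The pairs $((Y\hat z_i)_m,(Wz_i)_m)$ are independent over $m$ and jointly Gaussian. By \eqref{eq:row}, their correlation is $1-O(b^{-2})$. By \eqref{eq:MW}, the label $\ell_i$ maximizes $Wz_i$ to within $1/b$. These two statements and the bound $s/2\le|z_i|^2\le2s$ fail with probability $O(1/k)$. Lemma~\ref{lem:iid}(b) now gives $\E\ln^2\varrho_i\le C+O(\ln^2k/k)$.

\subsection{Condition (A3)}

In this subsection, restrict $Z$, $\widehat Z$ and $\Delta$ to their non-anchor rows. Choose $j=\lfloor\epsilon ks/2\rfloor$ non-anchor points among the first $\epsilon ks$. Let $\Lambda$ be the $(N-n_0)\times k$ matrix whose rows for these points are their one-hot labels multiplied by $(k-1)/(j\mu)$, and whose other rows are zero. Then $s\|\Lambda\|_F^2=O(k/b^2)$.

Let $\widehat W$ be the projection of $\Lambda^\top\widehat Z$ on the Frobenius ball of radius $2\sqrt k$. Because of the projection, events of probability $Ce^{-cs}$ contribute $o(k/b^2)$ to the squared error. Outside such an event $W'$ lies in the ball, and
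\[
\|\widehat W-W'\|_F\le\|\Lambda^\top\widehat ZR-W\|_F\le\|\Lambda^\top Z-M\|_F+\|M-W\|_F+\|\Lambda^\top\Delta\|_F .
\]

By \eqref{eq:classmean}, $\E[\Lambda^\top Z\mid M]=(I-\mathbf 1\mathbf 1^\top/k)M$. The points are independent given $M$, so
\[
\E\|\Lambda^\top Z-M\|_F^2\le1+s\|\Lambda\|_F^2=O(k/b^2).
\]
Next, $\E\|M-W\|_F^2\le\E\|WW^\top-I\|_F^2=k(k+1)/s=o(k/b^2)$.

For the last term, write $\Delta=Z\Xi+\Delta_\perp$ with $Z^\top\Delta_\perp=0$. Let $S$ be the event that $\|\Delta\|\le C\sqrt N/b$ and that the least singular value of $Z$ is at least $\sqrt N/2$. Its complement has probability at most $Ce^{-cs}$. On $S$ we have $\|\Xi\|\le C/b$, so
\[
\E\big[\|\Lambda^\top Z\Xi\|_F^2\mathbf 1_S\big]\le Cb^{-2}\,\E\|\Lambda^\top Z\|_F^2=O(k/b^2).
\]
Given all the $z_i$ and $W$, the matrix $\Lambda$ is fixed. The conditional law of $\Delta$ and the event $S$ are invariant under rotations of the non-anchor rows that fix the columns of $Z$. Averaging over these rotations gives
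\[
\E\big[\|\Lambda^\top\Delta_\perp\|_F^2\mathbf 1_S\big]\le\|\Lambda\|_F^2\,\frac{\E[\|\Delta\|_F^2\mathbf 1_S]}{N-n_0-s}=O(k/b^4).
\]
This proves (A3). The estimator uses only $\widehat Z$ and the labels, so all three conditions also hold with $\cX=\widehat Z$.

For part (b), repeat the verification with $\widehat Z=Z$, $R=I$, $\Delta=0$ and $\eta=0$. No condition on $d$ or $\lambda$ is then used. \qed

\end{document}
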